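# Multi-camp delta: separating chance from agreement among many raters when there is no true class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *multi-rater delta* coefficient measures agreement beyond chance among $R$ raters who use $K$ nominal categories. Like other guessing models, its model gives each subject a single class, so every disagreement is attributed to chance. This article removes that class. For each subject, the raters who respond deliberately form at most $m$ camps, each with its own category, and the joint distribution of camps and categories is arbitrary. The other raters respond independently, following unknown distributions that depend on the rater but not on the subject. Three results are proved.

*i)* If every camp has at least two members, the parameters are identified from every table with positive cells if and only if $K\ge3$ and $K\ge\min(R,2m+1)$. With no limit on the number of camps, the condition is $K\ge\max(R,3)$.

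*ii)* If camps of one rater are allowed, all parameters are positive, $R,K\ge2m+1$ and $R+K\ge5m+3$, the random-response distributions are identified. For fixed $K$ and random-response probabilities bounded away from zero, mean pairwise agreement beyond chance is then determined to within $O(1/R)$. This order is exact for $m\ge2$.

*iii)* In the second model, if $K\le2m$ or $R\le2m$, there are positive parameters at which the random-response distributions are not identified.

**Keywords:** *Delta* agreement; guessing models; identifiability; nominal agreement; systematic disagreement.

## 1. Introduction

When $R$ raters classify $n$ subjects in $K$ nominal categories, part of their agreement is accidental. The *kappa* coefficients (Cohen 1960, Fleiss 1971) discount that part by means of the marginal distributions, but any such correction needs a model of how the raters respond (Uebersax 1987). The *delta* model (Martín Andrés & Femia Marzo 2004) supplies one for two raters. Martín Andrés & Álvarez Hernández (2021) extended it to many raters with no gold standard: either all the raters recognize the same category, or all respond at random.

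Related guessing models are those of Perreault & Leigh (1989), Aickin (1990) and Klauer & Batchelder (1996). Schuster (2012) proved that a common probability of recognition is identified from three identical, independent raters when at least two classes occur. Moss (2023) defined a broad class of guessing models and gave conditions under which their knowledge coefficient equals a familiar index. In all this work, two raters who do not guess must agree. Yet two pathologists may belong to different schools, and a sentence may admit two readings. Such disagreement is not random, and treating it as random distorts the chance correction itself (see Section 5).

Other approaches do not settle the matter. Log-linear models can include terms for subgroups of raters (Tanner & Young 1985), but those terms are not proportions of non-random responses. The usual identification of latent class models rests on conditional independence (Dawid & Skene 1979, Allman *et al.* 2009). With binary ratings and unrestricted dependence, even the prevalence is unidentified (Chen *et al.* 2026). The closest probabilistic construction is that of Steif & Tykesson (2019), who ask when the law of a random partition can be recovered after its blocks are coloured independently with two colours.

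The first aim of this article is to define a *delta* model with no true class, in which several groups of raters may deliberately choose different categories. The second is to find exactly which designs identify that model when every deliberate response is shared by at least two raters. The third is to establish what remains identified when a rater may deliberately stand alone. In both cases the decisive inequality for large panels is $K\ge2m+1$: the categories deliberately chosen for any one subject must be a strict minority of those available.

Section 2 recalls the *multi-rater delta* model and Section 3 defines the new one. Section 4 states the results on identification and estimation. Section 5 gives examples and Section 6 the conclusions. The proofs are in the appendices.

## 2. Models with one camp

Let $X_r\in\{1,\dots,K\}$ be the response of rater $r$, with $R,K\ge2$. The probabilities $p(x)=\Pr(X_1=x_1,\dots,X_R=x_R)$ form the *table*. The subjects are sampled independently and give the observed proportions $\bar p(x)$. The *multi-rater delta* model is

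$$p(x)=\alpha_{x_1}\mathbf 1\{x_1=\dots=x_R\}+(1-\Delta)\prod_{r=1}^R\pi_{x_rr},\qquad \Delta=\sum_{i=1}^K\alpha_i. \tag{1}$$

Here $\pi_{ir}$ is the probability that a random response of rater $r$ is $i$. When the $\alpha_i$ are non-negative, $\alpha_i$ is the probability that all the raters recognize category $i$.

In model (1), the raters who respond deliberately form a single group, which is either empty or the whole panel. Other guessing models allow this group to be any subset of the panel, but never allow a second group.

## 3. Models with many camps

Give each subject an unobserved *pattern* $Y=(Y_1,\dots,Y_R)\in\{0,1,\dots,K\}^R$. If $Y_r=i\ge1$, rater $r$ deliberately responds $i$. The raters with $Y_r=0$ respond at random: given $Y$, their responses are independent, with probabilities $\pi_{ir}$.

A non-empty set $\{r:y_r=i\}$ with $i\ge1$ is a *camp* of the pattern $y$, and $i$ is its *label*. The union of the camps is the *domain* of $y$. A rater who forms a camp alone is a *lone rater*.

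Fix $m\ge1$, and let $\mathcal Y_m$ be the set of patterns with at most $m$ camps. The *multi-camp delta* model is

$$p(x)=\sum_{y\in\mathcal Y_m}\mu(y)\prod_{r:\,y_r\ne0}\mathbf 1\{x_r=y_r\}\prod_{r:\,y_r=0}\pi_{x_rr}, \tag{2}$$

where $\mu$ is any probability distribution on $\mathcal Y_m$. The pair $(\pi,\mu)$ is a *representation* of the table. Nothing is assumed about the prevalence of the categories, the difficulty of the subjects, the skill of the raters or which raters tend to side together.

Two versions are considered.

- In the *shared* model, $\mu$ is concentrated on patterns without lone raters. It contains model (1) with $\alpha_i\ge0$, and coincides with it when $R=2$. If $m\ge\lfloor R/2\rfloor$, the bound on the number of camps is no restriction.
- In the *general* model, lone raters are allowed. A representation is *positive* if all the $\pi_{ir}$ and all the $\mu(y)$, $y\in\mathcal Y_m$, are positive.

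For a set $A$ of at least two raters, the agreement beyond chance in category $i$ and in total is

$$\alpha_{iA}=\Pr(Y_r=i\ \text{for all } r\in A),\qquad \Delta_A=\sum_{i=1}^K\alpha_{iA}. \tag{3}$$

Under model (1), these equal $\alpha_i$ and $\Delta$ for every $A$. The panel is summarized by

$$\bar\Delta=\binom R2^{-1}\sum_{r<s}\Delta_{\{r,s\}},\qquad \bar\Gamma=\binom R2^{-1}\sum_{r<s}\Pr(Y_r\ne0,\ Y_s\ne0,\ Y_r\ne Y_s). \tag{4}$$

The second quantity is the *disagreement beyond chance*, which models with one camp set to zero. Both quantities depend only on the composition of the camps, and not on how unbalanced their labels are.

## 4. Identification and estimation with the *multi-camp delta* model

### *4.1. Case in which every deliberate response is shared*

Appendix B proves the following classification of all designs.

**Theorem 1.** *Consider the shared model.*

*(a) If*

$$K\ge3\quad\text{and}\quad K\ge\min(R,\,2m+1), \tag{5}$$

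*then a table with all cells positive has at most one representation. In particular, all the quantities in (3) and (4) are identified.*

*(b) If (5) fails, some table with all cells positive has two representations with different values of $\bar\Delta$.*

Thus, with no limit on the number of camps, chance can be separated from every form of shared agreement exactly when $K\ge\max(R,3)$. The design $R=K=2$, which needs special treatment in the *delta* model, is the smallest exception. Part (a) does not require all patterns to occur, so it covers model (1) with $\alpha_i\ge0$, $\Delta<1$ and $\pi_{ir}>0$.

The representation is explicit. For categories $b\ne c$, let

$$q_r(b,c)=\Pr\big(X_r=b,\ X_s\notin\{b,c\}\ \text{for all } s\ne r\big).$$

Write (2) as $p=M\mu$, where $M=M(\pi)$ has one column for each pattern of the shared model. Under the conditions of part (a),

$$\pi_{br}=\Big\{1+\sum_{c\ne b}\frac{q_r(c,b)}{q_r(b,c)}\Big\}^{-1},\qquad \mu=(M^{\mathsf T}M)^{-1}M^{\mathsf T}p. \tag{6}$$

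### *4.2. General case, with lone raters*

A solitary response may now be deliberate, so (6) no longer holds. One ambiguity is also unavoidable. Let $y$ have at most $m-1$ camps and $y_r=0$, and let $y^{r\to j}$ denote $y$ with its $r$th entry replaced by $j$. A random response by rater $r$ cannot be distinguished from a deliberate response that has the same distribution. Hence, with $\delta$ denoting a point mass, adding a multiple of

$$E_{y,r}=\sum_{j=1}^K\pi_{jr}\,\delta_{y^{r\to j}}-\delta_y \tag{7}$$

to $\mu$ leaves the table unchanged. We call $E_{y,r}$ an *exchange*. Appendices C and D show that, in sufficiently large designs, nothing else is ambiguous.

**Theorem 2.** *Consider the general model with*

$$R\ge2m+1,\qquad K\ge2m+1,\qquad R+K\ge5m+3. \tag{8}$$

*Let $(\pi,\mu)$ be a positive representation and $(\pi',\mu')$ any representation.*

*(a) They have the same table if and only if $\pi'=\pi$ and $\mu'-\mu$ is a linear combination of exchanges.*

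*(b) In that case $|\bar\Delta'-\bar\Delta|\le C/R$ and $|\bar\Gamma'-\bar\Gamma|\le C/R$, where $C$ depends only on $K$ and on a positive lower bound for the $\pi_{ir}$.*

By part (a), the values of $\bar\Delta$ compatible with the table form an interval whose endpoints solve two linear programs. Exchanges do not involve patterns with $m$ camps and no lone rater, so the probabilities of those patterns are identified exactly.

When $m=1$, exchanges do not alter (3). When $m\ge2$, the order $1/R$ cannot be improved. Take a positive $\mu$ with mass greater than $1/2$ at $y=(1,\dots,1,0)$. Adding $\frac12E_{y,R}$ increases $\bar\Delta$ by $\pi_{1R}/R$.

The first two inequalities in (8) are necessary, as Appendix E shows.

**Theorem 3.** *Consider the general model with $K\le2m$ or $R\le2m$. Let all $\pi_{ir}>0$, let $0<\rho<\min_r\pi_{1r}$ and let $\varepsilon>0$. There are positive representations $(\pi,\mu)$ and $(\pi',\mu')$ of the same table with $\pi'\ne\pi$, $\bar\Delta<\varepsilon$ and $\bar\Delta'>\rho^2-\varepsilon$.*

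Consequently, some finite panel identifies $\pi$ at every positive representation if and only if $K\ge2m+1$. In that case $3m+2$ raters always suffice. At least $2m+1$ are needed, and this number suffices when $K\ge3m+2$. When $K\le2m$, the worst-case uncertainty in $\bar\Delta$ does not tend to zero as the panel grows.

### *4.3. Estimation*

Under the conditions of Theorem 1(a), expression (6) gives each parameter as a rational function $\Phi(p)$ that is smooth at every positive table. By the multivariate delta method, $\Phi(\bar p)$ is consistent and asymptotically normal, with asymptotic variance

$$\frac1n\Big[\sum_xp(x)\Phi_x^2-\Big\{\sum_xp(x)\Phi_x\Big\}^2\Big],\qquad \Phi_x=\frac{\partial\Phi}{\partial p(x)}. \tag{9}$$

This remains true when some $\mu(y)$ are zero, because the estimator is not constrained to be non-negative.

For either model, let $\mathcal C$ be the set of representations whose table lies within Euclidean distance $(n\gamma)^{-1/2}$ of $\bar p$. Since $\mathrm E\|\bar p-p\|^2\le1/n$, Markov's inequality shows that $\mathcal C$ contains every representation of $p$ with probability at least $1-\gamma$. The extremes of $\bar\Delta$ on $\mathcal C$ therefore give a conservative confidence interval for any $n$, however sparse the data. On the same event, every table arising from $\mathcal C$ is within $2(n\gamma)^{-1/2}$ of $p$. By compactness, the two extremes then approach the extreme values compatible with $p$ as $n$ grows.

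## 5. Examples

In the first two examples, the random responses are uniform, and the members and labels of the camps are chosen uniformly.

Let $R=K=4$. Suppose that the raters form two opposed pairs with probability $\theta<1$, and otherwise all respond at random. Then $\bar\Delta=\theta/3$ and $\bar\Gamma=2\theta/3$. Two raters give the same response with probability $\theta/3+(1-\theta)/4$, and every two-rater table fits model (1) exactly with $\Delta=\theta/9$. Cohen's *kappa*, Fleiss' *kappa* and the two-rater *delta* all equal $\theta/9$, one third of the actual proportion of non-random agreement. Since (5) holds, expression (6) recovers both $\bar\Delta$ and $\bar\Gamma$ from the four-way table.

Now let $R=4$, $K=3$ and $m=2$, so that (5) fails. The two populations in Table 1 give the same probability to each of the 81 cells. They are the normalized positive and negative parts of expression (B1). No sample can tell whether these raters ever disagree deliberately.

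**Table 1. Two populations with the same table ($R=4$, $K=3$)**

| *Pattern or measure* | *Population I* | *Population II* |
|---|---|---|
| No camp | 9/19 | 0 |
| One camp of two | 0 | 18/19 |
| One camp of three | 8/19 | 0 |
| One camp of four | 0 | 1/19 |
| Two camps of two | 2/19 | 0 |
| $\bar\Delta$ | 14/57 | 12/57 |
| $\bar\Gamma$ | 4/57 | 0 |

Finally, suppose that a subject may admit two readings ($m=2$) and that lone raters are allowed. Theorem 2 applies to $(R,K)=(8,5)$, $(7,6)$, $(6,7)$ and $(5,8)$, and to all larger designs. Theorem 3 applies whenever there are at most four raters or at most four categories.

## 6. Conclusions

The quantity that *delta* is meant to measure, the proportion of agreement not due to chance, requires neither a true class nor independence among deliberate responses. When deliberate responses are shared, condition (5) says exactly which designs identify it from every positive table. When they need not be shared, the threshold $K=2m+1$ separates two situations. At or above it, positive parameters determine $\bar\Delta$ to order $1/R$ in large panels. Below it, no panel size gives such a guarantee.

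Some limitations remain. Random responses are assumed to be independent, with distributions that do not depend on the subject. Theorem 2 requires a known bound $m$ and positive parameters, and its constant $C$ may be large. The negative results show that indistinguishable representations exist, and do not exclude identification under further assumptions. For the general model, the designs with $R,K\ge2m+1$ and $R+K\le5m+2$ are not classified here. The small-sample behaviour of the estimators has not been studied.

## APPENDICES

### A. Products of contrasts

For functions $f_r$ on $\{1,\dots,K\}$, expression (2) gives

$$\mathrm E\prod_rf_r(X_r)=\sum_y\mu(y)\prod_rf_r(y_r),\qquad\text{where } f_r(0)=\sum_i\pi_{ir}f_r(i). \tag{A1}$$

Raters who are not assigned a factor receive $f_r=1$. A pattern *contributes* if its term in (A1) is not zero. A function $f_r$ is a *contrast* for $\pi$ if $f_r(0)=0$. In that case, every contributing pattern has $y_r$ equal to a category in the support of $f_r$. For positive $\pi$, the basic contrasts are

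$$g_r^{ab}(x)=\frac{\mathbf 1\{x=a\}}{\pi_{ar}}-\frac{\mathbf 1\{x=b\}}{\pi_{br}}.$$

Regard $g^{ab}$ as an edge joining $a$ and $b$. The labels of a contributing pattern must then cover all the edges used. This relation between products of differences and vertex covers is that of Li & Li (1981). The resulting threshold $2m+1$ is analogous to the uniqueness condition for sparse representations (Donoho & Elad 2003).

A signed measure $\nu$ on patterns is *null* if the right side of (2) vanishes when $\mu$ is replaced by $\nu$. The sum in (A1) then vanishes for all choices of factors. In particular, $\nu$ has total mass zero. Write

$$w(y)=\prod_{r:\,y_r\ne0}\pi_{y_rr},\qquad \tilde\nu=\nu/w.$$

Let $A_1,\dots,A_k$ be disjoint sets of at least two raters each, and let $j_0,i_1,j_1,\dots,i_k,j_k$ be a path of $2k+1$ distinct categories. Give one rater of $A_l$ the factor $g^{i_lj_{l-1}}$, and the other raters of $A_l$ the factor $g^{i_lj_l}$. The product is a *selector* of the labels $i_1,\dots,i_k$. For $k=0$ it equals 1.

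**Lemma 1.** *Suppose that $y$ has at most $k$ distinct non-zero values on $A_1\cup\dots\cup A_k$. The selector is positive at $y$ if $y_r=i_l$ for all $l$ and all $r\in A_l$. Otherwise it is zero.*

*Proof.* If the selector is not zero, those values cover the $2k$ edges of the path. A vertex covers at most two edges, so there are exactly $k$ values, each covers two edges, and no edge is covered twice. Thus $j_0$ is not among them, $i_1$ is, $j_1$ is not, and so on. The only available endpoint for a rater of $A_l$ is therefore $i_l$, where that rater's factor is positive. ∎

### B. Proof of Theorem 1

*Part (a).* On the event defining $q_r(b,c)$, no other rater responds $b$. As there are no lone raters, $Y_r=0$. Hence

$$q_r(b,c)=\pi_{br}\Pr\big(Y_r=0,\ X_s\notin\{b,c\}\text{ for all }s\ne r\big).$$

The last factor is symmetric in $b$ and $c$. Moreover, $q_r(b,c)>0$, because $K\ge3$ and the cells are positive. So every representation has the same positive $\pi$, given by (6).

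It remains to show that, for any positive $\pi$, a null measure $\nu$ on the patterns of the shared model is zero. This also shows that $M$ has full column rank.

Suppose that $\nu\ne0$. Among the patterns in its support whose domain has the largest size, choose $y$ with the greatest number $k$ of camps.

If $K\ge2k+1$, use a selector built on the camps and labels of $y$. The domain of a contributing pattern contains that of $y$. The two domains are therefore equal, and the pattern has at most $k$ camps. By Lemma 1 it is $y$. Thus $\nu(y)=0$, a contradiction.

If $K\le2k$, then (5), $k\le m$ and $2k\le R$ force $K=R=2k$ and $k\ge2$. All the camps of $y$ are pairs. Keep the labels $i_1,\dots,i_{k-1}$ of the first $k-1$ pairs. Let $y^a$ be the pattern in which the last pair has label $a$, one of the $k+1\ge3$ remaining categories.

Choose two remaining categories $a,b$, and call the others $j_1,\dots,j_{k-1}$. Give the raters of pair $l<k$ the factors $g^{i_lj_l}$ and $g^{i_lb}$, and give both raters of the last pair $g^{ab}$. In a contributing pattern, $j_l$ cannot occur, since only one rater can take it. The first rater of pair $l$ therefore takes $i_l$, and so must the second, who is the only possible companion. The last two raters must then form a camp. It follows that

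$$\tilde\nu(y^a)+\tilde\nu(y^b)=0.$$

Applying this to the three pairs formed from three remaining categories gives $\nu(y^a)=0$ for every $a$. This is again a contradiction.

*Part (b).* If (5) fails, then either $R=K=2$, or $R\ge K+1$ and $K\le2m$.

In the first case, take diagonal cells $0.4$ and off-diagonal cells $0.1$. This table has a representation with both random-response distributions equal to $(1/2,1/2)$ and $(\alpha_1,\alpha_2)=(0.3,0.3)$. It has another with $(2/3,1/3)$ and $(0.2,0.35)$. The values of $\bar\Delta$ are $0.6$ and $0.55$.

In the second case, put $\phi(b)=(-1)^b(1-b)$, and let $b_i(y)$ be the number of entries of $y$ equal to $i$. For patterns with domain contained in $\{1,\dots,K+1\}$, define

$$\nu(y)=w(y)\prod_{i=1}^K\phi\big(b_i(y)\big), \tag{B1}$$

and set $\nu=0$ elsewhere. Since $\phi(1)=0$, the patterns in the support have no lone raters. They therefore have at most $\lfloor(K+1)/2\rfloor\le m$ camps.

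Let $n_i$ count the occurrences of $i$ among $x_1,\dots,x_{K+1}$. The table of $\nu$ at $x$ is

$$\prod_r\pi_{x_rr}\prod_i\sum_b\binom{n_i}b\phi(b)=\prod_r\pi_{x_rr}\prod_i\mathbf 1\{n_i\le1\}=0,$$

because some category is repeated. (This is the classical identity $\det[\mathbf 1\{x_r=x_s\}]_{r,s\le K+1}=0$.) So $\nu$ is null, and a small multiple of it can be added to any $\mu$ that is positive on all patterns of the shared model. The resulting common table is positive.

Give all raters the same positive random-response distribution. The change in $\bar\Delta$ is then a non-zero multiple of $D=\sum_{y:\,y_1=y_2\ne0}\nu(y)$. For $n_i\ge2$,

$$\sum_b\binom{n_i-2}b\phi(b+2)=\mathbf 1\{n_i=3\}-\mathbf 1\{n_i=2\},$$

so the same calculation gives

$$D=\sum_i\ \sum_{x:\,x_1=x_2=i}\ \prod_r\pi_{x_rr}\,\big(\mathbf 1\{n_i=3\}-\mathbf 1\{n_i=2\}\big)\prod_{j\ne i}\mathbf 1\{n_j\le1\}.$$

For the uniform distribution, $D=(K-2)(K-1)!/K^K$, which is not zero if $K\ge3$. For $K=2$ and the distribution $(a,1-a)$, $D=(2a-1)^2$, which is not zero if $a\ne1/2$. ∎

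### C. Identification of the random-response distributions in Theorem 2

Suppose that the two representations have the same table. Put $\sigma_r(i)=\pi'_{ir}/\pi_{ir}\ge0$. Since both distributions sum to one, it suffices to prove that each $\sigma_r$ is constant. Define

$$h_r^{ab}(x)=\lambda\frac{\mathbf 1\{x=a\}}{\pi_{ar}}-(1-\lambda)\frac{\mathbf 1\{x=b\}}{\pi_{br}},\qquad \lambda=\frac{\sigma_r(b)}{\sigma_r(a)+\sigma_r(b)},$$

with $\lambda=1/2$ if the denominator is zero. This is a contrast for $\pi'$. Its mean under $\pi$, written $h_r^{ab}(0)$, is $2\lambda-1$, which has the sign of $\sigma_r(b)-\sigma_r(a)$.

Call $h_r^{ab}$ *oriented* if $\sigma_r(a)\le\sigma_r(b)$. Under $\pi$, an oriented factor is positive at $y_r=a$ and non-negative at every $y_r\ne b$, including $y_r=0$. Any pair of categories can be oriented for a given rater by naming its elements suitably.

*Case $K\ge2m+2$.* Fix a rater $t$ and distinct categories $c,d$. Let $u=\min(m,K-2m-2)$ and $v=m-u$. Choose $u$ triples and $v$ pairs of categories, all disjoint and avoiding $c$ and $d$. Assign the following factors to distinct raters.

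1. For each triple, one rater $r$ receives a non-zero function $f_r$, supported on the triple, that is a contrast for both $\pi$ and $\pi'$. It exists because there are two linear conditions on three values. As $\pi$ is positive, $f_r(a)>0>f_r(b)$ for some $a,b$. A second rater receives $g^{ab}$.
2. For the $l$th pair, one rater receives an oriented factor $h^{a_lb_l}$.
3. Another $2v$ raters form a selector of $a_1,\dots,a_v$ along the path $c,a_1,b_1,\dots,a_v,b_v$.
4. Rater $t$ receives $h_t^{cd}$.

This uses $2u+3v+1=\max(2m+1,\,5m+3-K)\le R$ raters.

The product contains $m+1$ contrasts for $\pi'$ with disjoint supports. No pattern has $m+1$ labels, so its expectation is zero.

Now evaluate it under $(\pi,\mu)$. A contributing pattern has a label in each triple, and hence at most $v$ labels on the path. By Lemma 1, its labels are $a_1,\dots,a_v$ and exactly one in each triple. The two raters assigned to a triple therefore take the same value, $a$ or $b$, and their factors have a positive product. The oriented factors are non-negative, since no $b_l$ is a label. Neither $c$ nor $d$ is a label, so $y_t=0$.

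The expectation is thus $h_t^{cd}(0)$ times a sum of non-negative terms. That sum is positive: one term comes from the pattern in which the raters of each triple take its $a$, the raters in steps 2 and 3 take their $a_l$, and all others take 0. Hence $\sigma_t(c)=\sigma_t(d)$.

*Case $K=2m+1$.* Now $R\ge3m+2$. First we show that, for distinct raters $r,s,t$ and distinct categories $i,j,k$,

$$\sigma_r(i)\le\sigma_r(j)\ \text{ and }\ \sigma_s(i)\le\sigma_s(k)\quad\Longrightarrow\quad\sigma_t(j)=\sigma_t(k). \tag{C1}$$

Split the other categories into $m-1$ pairs. Multiply $h_r^{ij}h_s^{ik}h_t^{jk}$ by an oriented factor $h^{a_lb_l}$ for each pair, and by a selector of $i,a_1,\dots,a_{m-1}$ on $2m$ further raters. This uses $3m+2$ raters.

Under $(\pi',\mu')$, a contributing pattern would need two labels in $\{i,j,k\}$ and one in each pair, so the expectation is zero. Under $(\pi,\mu)$, the labels of a contributing pattern are exactly $i,a_1,\dots,a_{m-1}$. Then $y_t=0$ and the oriented factors are non-negative. As before, the expectation is a positive multiple of $h_t^{jk}(0)$. This proves (C1).

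Since $R>K$, two raters $r,s$ attain the minimum of their $\sigma$ at the same category $i$. By (C1), every other rater has $\sigma$ constant outside $i$, and there are at least three such raters.

Suppose that all of them had $\sigma(i)$ strictly above their constant value. Apply (C1) to three of them, with the roles of $i$ and $j$ interchanged. The third would satisfy $\sigma(i)=\sigma(k)$, a contradiction. So a third rater also has a minimum at $i$, and (C1) can be applied with $r$ or $s$ in the role of $t$.

Every $\sigma_r$ is therefore constant outside $i$. Consequently, all the $g_r^{ab}$ with $a,b\ne i$ are contrasts for both representations.

Fix any rater $t$ and distinct categories $j,k\ne i$. Split the categories other than $i,j,k$ into $m-1$ pairs. For each pair $\{a,b\}$, give two raters other than $t$ the factor $g^{ab}$, and let $W$ be the product. With three further raters $r_1,r_2,r_3$, define

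$$J_1=\mathrm E\big[W\,g_{r_1}^{jk}\,g_{r_3}^{ji}\,h_t^{ik}\big],\qquad J_2=\mathrm E\big[W\,g_{r_1}^{jk}\,g_{r_2}^{jk}\,g_{r_3}^{ji}\,h_t^{ik}\big].$$

Under either representation, a contributing pattern has exactly one label in each pair and one in $\{j,k\}$. Hence $i$ is not a label, and $W$ is positive at the pattern.

Under $(\pi,\mu)$, the contrast $g_{r_3}^{ji}$ forces the label in $\{j,k\}$ to be $j$, and then $y_t=0$. Both $J_1$ and $J_2$ are positive multiples of $h_t^{ik}(0)$.

Under $(\pi',\mu')$, the contrast $h_t^{ik}$ forces that label to be $k$, and then $y_{r_3}=0$. Each factor $g^{jk}$ is now negative. Thus $J_1=-\beta U_1$ and $J_2=\beta U_2$, where $U_1,U_2\ge0$ and

$$\beta=h_t^{ik}(k)\{\sigma_{r_3}(j)-\sigma_{r_3}(i)\}.$$

So $J_1J_2\le0$, which forces $h_t^{ik}(0)=0$. Therefore $\sigma_t(i)=\sigma_t(k)$, and $\sigma_t$ is constant. ∎

### D. Null measures and completion of the proof of Theorem 2

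Consider the $\ell$-tuples of distinct symbols from a set of $N$ symbols. A *line* is obtained by fixing all coordinates but one and letting that one take every available value. The next lemma is related to results on null designs (Graver & Jurkat 1973) and on chessboard complexes (Friedman & Hanlon 1998). A direct proof is given.

**Lemma 2.** *Let $N\ge2\ell$, and let $f$ have sum zero on every line. Suppose that*

$$\sum_{S\subseteq\{1,\dots,\ell\}}(-1)^{|S|}f(a_{S^c},b_S)=0 \tag{D1}$$

*whenever the $2\ell$ entries of $a$ and $b$ are distinct. Then $f=0$.*

*Proof.* Fix $a$ and $S$. Let $T_S$ be the sum of $f(a_{S^c},b_S)$ over all $b_S$ with distinct entries that avoid every entry of $a$. Equivalently, sum over all $b_S$ with distinct entries avoiding $a_{S^c}$, with the weight

$$\prod_{l\in S}\Big(1-\sum_{r\in S}\mathbf 1\{b_r=a_l\}\Big).$$

Expand this product. A term that omits some coordinate $b_r$ contributes zero, because the line sums vanish. The remaining terms correspond to permutations of $S$. Hence

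$$T_S=(-1)^{|S|}\,|S|!\,(P_Sf)(a),$$

where $P_S$ averages over permutations of the coordinates in $S$.

Sum (D1) over all admissible $b$. Each $b_S$ has the same number $N_S>0$ of completions, independently of $a$. Thus $\sum_SN_S\,|S|!\,P_Sf=0$. Every $P_S$ is an orthogonal projection and $P_\emptyset$ is the identity, so taking the inner product with $f$ gives $f=0$. ∎

*Part (a).* Exchanges are null, and Appendix C gives $\pi'=\pi$. It remains to show that every null measure $\nu$ is a combination of exchanges. Suppose that $\nu$ is supported on patterns with at most $k$ camps, where $1\le k\le m$. We subtract exchanges so as to reduce $k$ by one.

Divide the patterns with exactly $k$ camps into *classes*. Two patterns are in the same class if they have the same lone raters, and the same camps of size at least two with the same labels. A class with $\ell$ lone raters is a set of $\ell$-tuples of distinct symbols, drawn from the $N=K-(k-\ell)\ge2\ell$ categories not used by the larger camps.

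If $y$ has $k-1$ camps, the terms of $E_{y,r}$ with $k$ camps form one line of one class. On that line, $E_{y,r}/w$ has the constant value $1/w(y)$. Every line arises in this way. We can therefore subtract exchanges so as to remove from $\tilde\nu$, on each class, its orthogonal projection onto the span of the indicators of lines. Afterwards $\nu$ is still null, and $\tilde\nu$ has sum zero on every line.

Suppose that $\nu$ is still non-zero on some class. Choose such a class whose domain has the largest size, and let $f$ be the restriction of $\tilde\nu$ to it. Take $a,b$ as in Lemma 2, and give each lone rater $r$ the factor $g^{a_rb_r}$. On the $k-\ell$ larger camps, put a selector of their labels whose path avoids the entries of $a$ and $b$. This needs $2\ell+2(k-\ell)+1=2k+1\le K$ categories.

A contributing pattern has $\ell$ labels off the path, and hence at most $k-\ell$ on it. By Lemma 1, it agrees with the class on the larger camps. It therefore has exactly $k$ camps, and its domain contains that of the class. By maximality, it belongs to the class. The vanishing of (A1) is now exactly (D1), and Lemma 2 gives $f=0$. (For $\ell=0$, (D1) itself says so.) This is a contradiction.

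After at most $m$ steps, $\nu$ is supported on the zero pattern. Its total mass is zero, so it vanishes.

*Part (b).* Let all $\pi_{ir}\ge\eta>0$. For given $K$, only finitely many pairs $(\ell,N)$ occur, whatever $R$ is. The projection on a class can therefore be written as a combination of line indicators whose coefficients have absolute sum at most $C_0(K)\sum|\tilde\nu|$, where the sum runs over the class.

The weight of the larger camps is constant on a class, and the remaining part of $w$ lies between $\eta^m$ and 1. The coefficients of the corresponding exchanges thus have absolute sum at most $C_1\sum|\nu|$, where $C_1=C_0\eta^{-m}$.

Each exchange has $\ell_1$ norm 2, so one step multiplies $\|\nu\|_1$ by at most $1+2C_1$. Initially $\|\mu'-\mu\|_1\le2$. The coefficients used in all $m$ steps therefore have absolute sum at most $(1+2C_1)^m$.

An exchange alters the state of one rater, who belongs to a fraction $2/R$ of the pairs. It changes $\bar\Delta$ and $\bar\Gamma$ by at most $2/R$ per unit coefficient. Since $m<K$, part (b) follows. ∎

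### E. Proof of Theorem 3

Let $\mathcal Y^*$ be the set of patterns in $\mathcal Y_m$ that remain in $\mathcal Y_m$ when any of their zeros are replaced by 1. A pattern of $\mathcal Y_m$ lies outside $\mathcal Y^*$ exactly when it has $m$ camps, none labelled 1, and at least one zero.

Choose $\mu_0$ with support $\mathcal Y^*$ and mass greater than $1-\varepsilon/2$ at the zero pattern. Obtain $\mu_0'$ by replacing each zero by 1, independently and with probability $\rho$. Its support is also $\mathcal Y^*$. Put

$$\pi'_{ir}=\frac{\pi_{ir}-\rho\,\mathbf 1\{i=1\}}{1-\rho}>0.$$

Then $\pi'\ne\pi$, and $(\pi,\mu_0)$ and $(\pi',\mu_0')$ have the same table. Their values of $\bar\Delta$ are below $\varepsilon/2$ and above $\rho^2-\varepsilon/2$, respectively.

It remains to make both representations positive. For each $y\in\mathcal Y_m\setminus\mathcal Y^*$, we construct a null measure on $\mathcal Y_m$ that is positive at $y$ and non-negative outside $\mathcal Y^*$.

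If $R\le2m$, the $m$ camps of $y$ contain at most $2m-1$ raters, so some rater $r$ is lone. The exchange $E_{y^{r\to0},\,r}$ is positive at $y$. It is negative only at $y^{r\to0}$, which has $m-1$ camps and lies in $\mathcal Y^*$.

If $K\le2m$, let $I$ be the set of labels of $y$, and take

$$\bigotimes_{r=1}^R\Big(\delta_0+\sum_{i\in I}\pi_{ir}\delta_i\Big)-\bigotimes_{r=1}^R\Big(2\delta_0-\sum_{i\notin I}\pi_{ir}\delta_i\Big).$$

Both products have the table $\prod_r\pi_{x_rr}(1+\mathbf 1\{x_r\in I\})$, so their difference is null. The first product is non-negative, is supported on $\mathcal Y_m$ and is positive at $y$. The second is supported on $\mathcal Y^*$, because the complement of $I$ contains 1 and has at most $m$ elements.

Add a small positive multiple of the sum of these null measures to $\mu_0$. Do the same for $\mu_0'$, using $\pi'$. Both representations become positive, the table is unchanged, and each value of $\bar\Delta$ changes by less than $\varepsilon/2$. ∎
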